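# A Short Proof of Local Superlinear Convergence for Sorensen's Trust-Region Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorensen's method for the large-scale trust-region subproblem adjusts the parameter of a bordered eigenvalue problem by two-point rational interpolation. A short proof is given that this iteration is locally well defined and superlinearly convergent. As in the original analysis, the arithmetic is exact, the solution is on the boundary, and the hard case is excluded. The proof consists of one application of Rolle's theorem and two of the intermediate value theorem. Under the same assumptions it also gives an explicit radius of convergence.

## 1 Introduction

Given a real symmetric $n\times n$ matrix $A$, a vector $g$ and a radius $\Delta>0$, the *trust-region subproblem* is

$$\min\ \tfrac12x^TAx+g^Tx\quad\text{subject to }\|x\|\le\Delta, \tag{1.1}$$

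where the norm is Euclidean. It supplies the step in trust-region methods and the regularized solution in many ill-posed problems.

The method of Moré and Sorensen [4] solves (1.1) through Cholesky factorizations. For matrices too large to factor, Sorensen [7] obtained the solution from the lowest eigenpair of a bordered matrix whose corner entry is tuned by rational interpolation. His main result, Theorem 6.4 of [7], is the local superlinear convergence of this iteration to a boundary solution outside the hard case. Its proof passes through three lemmas, which compute the interpolation coefficients, expand a square root, and track cancellations among resolvent expressions. Rendl and Wolkowicz [5] reached the same eigenvalue problem through semidefinite duality. Rojas, Santos and Sorensen [6] later proved superlinear convergence for a different interpolation scheme.

This note proves Sorensen's theorem without computing any coefficient. The interpolant is tangent to the true function at the current iterate, and Rolle's theorem shows that its curvature is almost correct. Each of the two equations solved during a step is therefore a small perturbation of a monotone equation whose root is known. The argument is the proof of Lemma 5.1, and no result of [7] is assumed.

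The formulation in Sections 2 and 3 is Sorensen's. The use of Rolle's theorem is borrowed from the classical analysis of the secant method, and the resulting error bound has the familiar secant form. Related ideas appear in Barzilai and Ben-Tal [1], who obtain convergence rates for general nonpolynomial interpolants in line searches, and in Melman [2], [3], who studies secular equation solvers through transformed Newton and secant iterations. The contribution here is a direct treatment of the whole step, including the eigenvalue computation, that is uniform in the moving pole of the interpolant.

## 2 The Bordered Eigenvalue Problem

Let $\delta_1\le\dots\le\delta_n$ be the eigenvalues of $A$, and let $\gamma_j$ be the coordinates of $g$ in a corresponding orthonormal eigenbasis. By the optimality conditions [4], a vector $x_*$ with $\|x_*\|=\Delta$ solves (1.1) if and only if $(A-\lambda_*I)x_*=-g$ for some $\lambda_*\le\min(0,\delta_1)$. The convergence theorem concerns the situation

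$$\|x_*\|=\Delta,\qquad \lambda_*<\delta_1. \tag{2.1}$$

The inequality excludes the hard case. It is also a standing assumption of [7, Section 6], and Section 4 shows that it cannot be dropped. Note that (2.1) forces $g\ne0$.

For $\lambda<\delta_1$ put

$$x_\lambda=-(A-\lambda I)^{-1}g,\qquad \phi(\lambda)=-g^Tx_\lambda=\sum_{j=1}^n\frac{\gamma_j^2}{\delta_j-\lambda}.$$

Differentiation gives

$$\phi'(\lambda)=\|x_\lambda\|^2,\qquad \phi''(\lambda)=\sum_{j=1}^n\frac{2\gamma_j^2}{(\delta_j-\lambda)^3}>0.$$

Thus $\lambda_*$ is the only root of $\phi'(\lambda)=\Delta^2$ below $\delta_1$. The method evaluates $\phi$ and $\phi'$ by means of the matrix

$$B_\alpha=\begin{pmatrix}\alpha&g^T\\ g&A\end{pmatrix}.$$

**Lemma 2.1** *If $\lambda<\delta_1$ and $\alpha=\lambda+\phi(\lambda)$, then $\lambda$ is the smallest eigenvalue of $B_\alpha$. It is simple, with eigenvector $(1,x_\lambda^T)^T$.*

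**Proof:** Completing the square gives

$$(t,v^T)(B_\alpha-\lambda I)\begin{pmatrix}t\\ v\end{pmatrix}=(v-tx_\lambda)^T(A-\lambda I)(v-tx_\lambda).$$

This is nonnegative and vanishes exactly when $v=tx_\lambda$. $\Box$

## 3 The Two-Point Iteration

Let $\lambda_1$ be the current iterate and $\lambda_2\neq\lambda_1$ the previous one, both below $\delta_1$. One step of Algorithm 1 of [7] with the two-point scheme is as follows.

1. Choose a pole $\delta$, and determine $a,\beta,\eta$ so that
$$\hat\phi(\lambda)=\frac{a}{\delta-\lambda}+\beta(\delta-\lambda)+\eta$$
satisfies
$$\hat\phi(\lambda_1)=\phi(\lambda_1),\qquad \hat\phi'(\lambda_1)=\phi'(\lambda_1),\qquad \hat\phi'(\lambda_2)=\phi'(\lambda_2). \tag{3.1}$$
2. Solve $\hat\phi'(\hat\lambda)=\Delta^2$ for $\hat\lambda<\delta$.
3. Set $\alpha_+=\hat\lambda+\hat\phi(\hat\lambda)$.
4. Take as the new iterates the smallest eigenvalue $\lambda_+$ of $B_{\alpha_+}$ and the vector $x_+$ for which $(1,x_+^T)^T$ is a corresponding eigenvector.

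All computations are taken to be exact, and the iteration stops when $\|x_+\|=\Delta$. A positive stopping tolerance only truncates the sequence.

In [7] the pole is a minimum or maximum of Rayleigh quotients of $A$ at current and earlier iterates. Hence

$$\delta\ge\delta_1, \tag{3.2}$$

and nothing else about the pole will be used. Under (3.2) the conditions (3.1) have a unique solution. The last two determine $a$ and $\beta$, because $(\delta-\lambda_1)^{-2}\ne(\delta-\lambda_2)^{-2}$, and the first then determines $\eta$.

The step is called *well defined* if $a>0$, the root $\hat\lambda$ exists, and Step 4 determines a unique $x_+$. In that case $\Delta^2+\beta=a/(\delta-\hat\lambda)^2>0$, so that

$$\hat\lambda=\delta-\sqrt{a/(\Delta^2+\beta)}.$$

This is formula (4.4) of [7], where $a$ is written $\gamma^2$.

## 4 The Hard Case

Equality $\lambda_*=\delta_1$ puts $g$ in the range of $A-\delta_1I$. It can therefore occur only if $g$ is orthogonal to the eigenspace of $\delta_1$. The iteration may then fail, however close the starting values are.

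For example, take $A=\operatorname{diag}(-1,0)$, $g=(0,1)^T$ and $\Delta\ge1$. The solutions are $(\pm\sqrt{\Delta^2-1},-1)^T$, with $\lambda_*=\delta_1=-1$. Every $x_\lambda$ has Rayleigh quotient zero, so $\delta=0$ and $\hat\phi(\lambda)=\phi(\lambda)=-1/\lambda$. Any two distinct starting values below $-1$ give $\alpha_+=\Delta-1/\Delta$, and $B_{\alpha_+}$ has eigenvalues $-1$, $-1/\Delta$ and $\Delta$.

If $\Delta>1$, the lowest eigenvector is $(0,1,0)^T$, so $x_+$ does not exist. If $\Delta=1$, the lowest eigenvalue is double and $x_+$ is not determined. The inequality in (2.1) is thus needed in Sorensen's theorem even when the solution is unique.

## 5 Local Convergence

The following form of the intermediate value theorem will be used twice.

> $(*)$ If $f'\ge m>0$ on $[t-h,t+h]$ and $|y-f(t)|\le mh$, then $f$ takes the value $y$ at a point within $|y-f(t)|/m$ of $t$.

For a single step, write

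$$e=|\lambda_1-\lambda_*|,\qquad \epsilon=\max\bigl(|\lambda_1-\lambda_*|,\,|\lambda_2-\lambda_*|\bigr).$$

**Lemma 5.1** *Assume (2.1). There are constants $K>0$ and $0<r<\delta_1-\lambda_*$, depending only on $A,g,\Delta$, with the following property. If $\lambda_1\ne\lambda_2$, $0<e\le\epsilon\le r$ and $\delta\ge\delta_1$, then the step is well defined, $x_+=x_{\lambda_+}$, and*

$$|\lambda_+-\lambda_*|\le K\epsilon e. \tag{5.1}$$

**Proof:** Put $E=\hat\phi-\phi$, $c=\phi''(\lambda_*)>0$ and $J=[\lambda_*-e,\lambda_*+e]$. Throughout, $r$ is taken sufficiently small. This choice and the constants in $\mathcal O(\cdot)$ depend only on $A,g,\Delta$.

*The interpolant.* Since $E'$ vanishes at $\lambda_1$ and $\lambda_2$, Rolle's theorem gives a point $\zeta$ between them with $\hat\phi''(\zeta)=\phi''(\zeta)>0$. Now $\hat\phi''(\lambda)=2a/(\delta-\lambda)^3$. Hence $a>0$ and, for $\lambda\in J$,

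$$\hat\phi''(\lambda)=\phi''(\zeta)\left(1+\frac{\lambda-\zeta}{\delta-\lambda}\right)^3=c+\mathcal O(\epsilon). \tag{5.2}$$

The estimate is uniform in $\delta$, because $|\lambda-\zeta|\le2\epsilon$ and $\delta-\lambda\ge\delta_1-\lambda_*-r$. Also $\phi''=c+\mathcal O(\epsilon)$ on $J$, so $E''=\mathcal O(\epsilon)$ there. Integrating twice from $\lambda_1$, where $E=E'=0$, gives

$$E'=\mathcal O(\epsilon e),\qquad E=\mathcal O(\epsilon e^2)\qquad\text{on }J. \tag{5.3}$$

*The root $\hat\lambda$.* By (5.2), the function $\hat\phi'$ has slope at least $c/2$ on $J$. At $\lambda_*$ it differs from $\Delta^2=\phi'(\lambda_*)$ by $E'(\lambda_*)=\mathcal O(\epsilon e)$. So $(*)$, with $t=\lambda_*$ and $h=e/2$, shows that $\hat\lambda$ exists, lies within $e/2$ of $\lambda_*$, and satisfies

$$\hat\lambda-\lambda_*=\mathcal O(\epsilon e).$$

*The eigenvalue $\lambda_+$.* The function $\lambda+\phi(\lambda)$ has slope at least $1$ on $J$. At $\hat\lambda$ it differs from $\alpha_+=\hat\lambda+\hat\phi(\hat\lambda)$ by $E(\hat\lambda)=\mathcal O(\epsilon e^2)$. So $(*)$, with $t=\hat\lambda$ and $h=e/2$, gives a point $\lambda_+\in J$ with

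$$\lambda_++\phi(\lambda_+)=\alpha_+,\qquad \lambda_+-\hat\lambda=\mathcal O(\epsilon e^2).$$

By Lemma 2.1 this point is the eigenvalue selected in Step 4, and $x_+=x_{\lambda_+}$ is uniquely determined. Adding the two estimates yields (5.1). $\Box$

Repeated application of the lemma gives Theorem 6.4 of [7]. Successive iterates are denoted by $\lambda^{(k)}$ and $x^{(k)}$, and $e_k=|\lambda^{(k)}-\lambda_*|$.

**Theorem 5.2** *Assume (2.1). There is a neighborhood $\mathcal N$ of $\lambda_*$ such that the two-point iteration, started from any distinct $\lambda^{(0)},\lambda^{(1)}\in\mathcal N$ and using any poles satisfying (3.2), is well defined and remains in $\mathcal N$. Either it stops at $\lambda_*$ and $x_*$, or $\lambda^{(k)}\to\lambda_*$ and $x^{(k)}\to x_*$ Q-superlinearly, with*

$$e_{k+1}\le Ke_ke_{k-1}\qquad(k\ge2). \tag{5.4}$$

**Proof:** Decrease $r$ so that $Kr\le\frac12$, and let $\mathcal N=[\lambda_*-r,\lambda_*+r]$. If $e_k=0$, then $x^{(k)}=x_*$ and the iteration stops. Otherwise, suppose that $\lambda^{(k-1)}$ and $\lambda^{(k)}$ are distinct points of $\mathcal N$. By Lemma 5.1 the next step is well defined and

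$$e_{k+1}\le K\max(e_k,e_{k-1})\,e_k\le\tfrac12e_k.$$

So $\lambda^{(k)}$ and $\lambda^{(k+1)}$ are again distinct points of $\mathcal N$, and induction applies. If the iteration does not stop, then $e_k$ decreases to zero for $k\ge1$. This gives (5.4), and hence $e_{k+1}/e_k\to0$.

Finally, the identity $(A-\lambda I)(x_\lambda-x_*)=(\lambda-\lambda_*)x_*$ gives

$$\frac{\Delta}{\delta_n-\lambda_*+r}\,e_k\le\|x^{(k)}-x_*\|\le\frac{\Delta}{\delta_1-\lambda_*-r}\,e_k.$$

Therefore $\|x^{(k+1)}-x_*\|/\|x^{(k)}-x_*\|\to0$ as well. $\Box$

## 6 Explicit Constants and Conclusions

The proof of the theorem is complete. This section records two further consequences of the argument.

First, $Ke_1$ and $Ke_2$ are at most $\frac12$. By (5.4), $Ke_k\le2^{-F_k}$, where $F_1=F_2=1,\ F_3=2,\dots$ are the Fibonacci numbers. The R-order of convergence is thus at least $(1+\sqrt5)/2$.

Second, the constants can be expressed through the gap $D=\delta_1-\lambda_*$ alone.

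**Proposition 6.1** *Assume (2.1). Then Lemma 5.1 and Theorem 5.2 hold with $r=D/24$, $K=12/D$ and $\mathcal N=[\lambda_*-r,\lambda_*+r]$.*

**Proof:** Keep the notation from the proof of Lemma 5.1, and set

$$b=\phi''(\zeta),\qquad \rho=\frac{\epsilon}{D}\le\frac1{24},\qquad q=\left(\frac{1+\rho}{1-\rho}\right)^3.$$

The quotient $q(q-1)/\rho$ increases with $\rho$, since its power series has nonnegative coefficients. Evaluating it at $\rho=1/24$ gives $q(q-1)\le9\rho\le3/8$.

For $\lambda\in J$, both $\phi''(\lambda)/b$ and $\hat\phi''(\lambda)/b$ are convex combinations of numbers $\bigl((d-\zeta)/(d-\lambda)\bigr)^3$ with $d\ge\delta_1$. These numbers all lie in $[1,q]$ if $\lambda\ge\zeta$, and all lie in $[1/q,1]$ if $\lambda\le\zeta$. Consequently, on $J$,

$$\phi''\ge b/q,\qquad \hat\phi''\ge b/q,\qquad |E''|\le(q-1)b.$$

Integration gives $|E'(\lambda_*)|\le(q-1)be$ and $|E|\le2(q-1)be^2$ on $J$. A termwise comparison of the sums for $\phi'$ and $\phi''$, together with $\delta_1-\lambda\ge23e$, gives

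$$1+\phi'(\lambda)\ge\tfrac12(\delta_1-\lambda)\phi''(\lambda)\ge\frac{23\,be}{2q}\qquad(\lambda\in J).$$

With these slopes, the two applications of $(*)$ yield

$$|\hat\lambda-\lambda_*|\le q(q-1)e,\qquad |\lambda_+-\hat\lambda|\le\tfrac4{23}\,q(q-1)e.$$

Both bounds are below $e/2$, as $(*)$ requires, and their sum is at most $\frac{27}{23}\cdot9\rho e\le12\epsilon e/D$. Since $Kr=\frac12$, the proof of Theorem 5.2 applies without decreasing $r$. $\Box$

Under (2.1), then, any two distinct starting values within $(\delta_1-\lambda_*)/24$ of $\lambda_*$ suffice, whatever the dimension or the rest of the spectrum. These results are local. They do not address safeguarding, inexact eigenpairs, or the separate hard-case iteration of [7].
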